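# THE ATTAINABLE ACCURACY OF IMPLICITLY DISCRETE CONVEX BLACK-BOX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the unconstrained minimization of a 1-Lipschitz convex function of $n$ variables, with a minimizer in a given ball of radius $R$, by a black box that first projects its input onto a discrete set of covering radius $\mu$. We determine, up to logarithmic factors and for $R\ge n^{3/2}\mu$, the accuracy that polynomially many calls can attain.

For every lattice the answer is the largest value $\nu$ of $k\det^{1/k}$ over its quotients, $k$ being the rank of the quotient. This number is $O(\sqrt n\,\mu)$. It is attained, without prior knowledge of the lattice, using a number of calls polynomial in $n$ and $R/\nu$. For general discrete sets the worst-case answer is $n\mu$, even when the set is known and the function values are exact.

**Keywords:** Derivative-free optimization, rounding, lattices, convexity, oracle complexity.

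**AMS Subject Classification:** 90C56, 90C25, 90C60, 11H31.

## 1. The rounded convex problem

Many simulators round their input before evaluating it. Vicente [12] modeled this by an unknown closed discrete set $\mathcal L\subset\mathbb R^n$ with finite covering radius $\mu=\sup_x\operatorname{dist}(x,\mathcal L)$, and studied the asymptotics of a direct search method. He asked whether a method can align itself with the hidden set, and noted that his method does not use the rounding displacement. We determine what such information is worth when the objective is convex.

Let $n\ge2$, and let $P(x)$ be a point of $\mathcal L$ nearest to $x$ in the Euclidean norm $|\cdot|$, with ties broken by a fixed rule. A *call* at $x$ returns $P(x)$ and $f(P(x))$. The objective belongs to the class $\mathcal F_R$ of convex 1-Lipschitz functions on $\mathbb R^n$ having a minimizer $x_*$ with $|x_*|\le R$. Methods may be randomized and use exact arithmetic, and only calls are counted.

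A method returns a point $y\in\mathcal L$. Its *error* is $f(y)-f_*$, where $f_*=f(x_*)$. Since $\inf_{\mathcal L}f\in[f_*,f_*+\mu]$, our upper bounds also hold relative to the discrete optimum, and so do our lower bounds after subtracting $\mu$. The letters $c,C$ denote positive absolute constants.

The best general guarantee we know treats rounding as noise. As $|f\circ P-f|\le\mu$, the method of Belloni, Liang, Narayanan and Rakhlin [2, Corollary 1] has expected error $O(n\mu)$ after $n^{4.5}$ calls, up to logarithmic factors. The known lower bounds for noisy values [7, 10] do not apply here, because we see exact values at known points.

Suppose first that $\mathcal L$ is a lattice of rank $n$. A sublattice $K$ is *primitive* if $K=\mathcal L\cap\operatorname{span}K$. The quotient $\mathcal L/K$ is then the orthogonal projection of $\mathcal L$ onto $K^\perp$, and $\det\mathcal L=\det K\cdot\det(\mathcal L/K)$, with $\det\{0\}=1$. Define

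$$\nu=\max_{K\ne\mathcal L\text{ primitive}}k\,\det(\mathcal L/K)^{1/k},\qquad k=n-\operatorname{rank}K.$$

**Theorem 1.1.** *(a) There is a method, given only $n$ and $R$, with the following property. For every lattice with $\max\{\mu,\nu\}\le R$ and every $f\in\mathcal F_R$, with probability at least $2/3$ it stops within $(nR/\nu)^C$ calls with error at most*
$$C\,\nu\,(\log n)^3\log(nR/\nu).$$

*(b) Let $\mathcal L$ be any lattice, $R\ge\max\{\mu,\sqrt n\,\nu\}$ or $R\ge n^{3/2}\mu$, and $N\ge2$. For every method making at most $N$ calls, even one that knows $\mathcal L$, some $f\in\mathcal F_R$ gives error at least $c\,\nu/\sqrt{\log N}$ with probability at least $1/2$.*

The determinant of a rank-$k$ quotient is at most the volume of a $k$-dimensional ball of radius $\mu$. Hence $\nu\le\sqrt{2\pi en}\,\mu$.

For a rectangular grid with spacings $h_1\ge\dots\ge h_n$, the Cauchy–Binet formula in the dual lattice gives $\nu=\max_kk(h_1\cdots h_k)^{1/k}$. Equal spacings give $\nu=2\sqrt n\,\mu$, whereas $h_i=1/i$ gives $\nu=\Theta(\mu)$. So $n$ and $\mu$ alone do not determine the answer.

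Without lattice structure, the guarantee $O(n\mu)$ is essentially optimal.

**Theorem 1.2.** *Let $\mu>0$, $N\ge n$ and $R\ge n^{3/2}\mu$. There is a set $\mathcal L$ with covering radius at most $\mu$ and pairwise distances at least $c\mu/\log n$ for which the following holds. For every method making at most $N$ calls, even one that knows $\mathcal L$, some $f\in\mathcal F_R$ gives, with probability at least $1/2$, error at least*
$$\frac{c\,n\mu}{(\log n)^2\log N}.$$

## 2. A Gaussian polling approach

The method identifies the lattice, splits it into levels of different coarseness, and then polls from an adapted Gaussian distribution. The first step uses the standard count of random generators of a finite abelian group.

**Lemma 2.1.** *A lattice with $\mu\le R$ can be identified in $2n+6$ calls with probability at least $0.98$.*

*Proof:* The vectors $P(2\sqrt nRe_j)$ are independent, since their matrix is within operator distance $\sqrt nR$ of $2\sqrt nR\,I$. Let $\mathcal L'$ be the lattice they generate. If $x$ is uniform in their parallelepiped, then $P(x)$ is uniform modulo $\mathcal L'$, by translation invariance.

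Add $n+6$ independent points of this kind. If the resulting vectors do not generate $\mathcal L$, they lie in a sublattice of some prime index $p$ containing $\mathcal L'$. There are at most $p^n$ such sublattices, so the failure probability is at most $\sum_pp^{-6}<0.02$. ∎

Consider an orthogonal decomposition $\mathbb R^n=E_1\oplus\dots\oplus E_J$ in which each $W_i=E_i\oplus\dots\oplus E_J$ is spanned by lattice vectors. Let $k_i=\dim E_i$, and let $\mathcal L_i$ be the projection of $\mathcal L\cap W_i$ onto $E_i$. We call this a *grading* with scales $r_1\ge\dots\ge r_J>0$ if

$$\min_{y\in\mathcal L_i}(x-y)^TQ(x-y)\le r_i^2\operatorname{tr}Q\tag{1}$$

for all $i$, all $x\in E_i$ and all positive definite $Q$ on $E_i$.

We use the reverse Minkowski theorem of Regev and Stephens-Davidowitz [8]: *if all sublattices of a lattice of rank at most $n$ have determinant at least 1, then $\sum_ye^{-\pi\theta^2|y|^2}\le3/2$, where $y$ runs over the lattice and $\theta=10(\log_2n+2)$.* The next construction is a coarse version of the canonical filtration used in [8].

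**Lemma 2.2.** *Every lattice has a grading with $J\le\log_2n+2$, $r_J\ge\nu/n$ and $\sum_ik_ir_i\le C\nu(\log n)^2$.*

*Proof:* Put $J=\lceil\log_2n\rceil+1$, $h_i=2^{1-i}\nu$, $K_1=\mathcal L$ and $K_{J+1}=\{0\}$. For $i<J$, let $K_{i+1}$ minimize $\det K/h_{i+1}^{\operatorname{rank}K}$ over the primitive sublattices of $K_i$. Take $W_i=\operatorname{span}K_i$, so that $\mathcal L_i=K_i/K_{i+1}$.

Comparison with $K=K_i$ gives $\det\mathcal L_i\ge h_{i+1}^{k_i}$ for $i<J$. The definition of $\nu$, applied to $\mathcal L/K_{i+1}$, then gives $(k_1+\dots+k_i)h_{i+1}\le\nu$. Since also $nh_J\le\nu$, we obtain $\sum k_ih_i\le2J\nu$.

Every rank-$k$ quotient of $K_i$, and thus of $\mathcal L_i$, has determinant at most $h_i^k$. This follows from minimality if $i>1$, and from the definition of $\nu$ if $i=1$. By duality, the reverse Minkowski theorem applies to $h_i\mathcal L_i^*$. By Poisson summation, the Gaussian with covariance $(\theta h_i)^2I/(2\pi)$, reduced modulo $\mathcal L_i$, has at least half the uniform density everywhere.

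Let $d_Q$ be the distance to $\mathcal L_i$ in the norm defined by $Q$, and let $U$ be uniform modulo $\mathcal L_i$. It follows that $\mathbb E\,d_Q(U)^2\le(\theta h_i)^2\operatorname{tr}Q$. As in [3], averaging $d_Q(x)\le d_Q(U)+d_Q(x-U)$ gives (1) with $r_i=2\theta h_i$. Finally, discard the levels with $k_i=0$. ∎

Blocks of matrices will refer to the grading. Let $A$ be invertible and block lower triangular, so that $AW_i=W_i$. Write $B_i=A_{ii}^{-1}$ and $\Lambda=A^{-1}\mathcal L$. The projection of $\Lambda\cap W_j$ onto $E_j$ is $B_j\mathcal L_j$.

If $Q$ is positive definite and block diagonal, we may round in the blocks $i,i+1,\dots,J$ successively, as in [1]. By (1),

$$\min_{d\in\Lambda\cap W_i}(x-d)^TQ(x-d)\le\sum_{j\ge i}r_j^2\operatorname{tr}(B_j^TQ_{jj}B_j)\qquad(x\in W_i).\tag{2}$$

Taking $A=Q=I$ shows that $\mu\le\sum k_ir_i$.

Fix a small absolute constant $c_*>0$ and set

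$$\gamma=r_J,\quad H=3+\frac{nR}{\gamma},\quad\ell=\log H,\quad\zeta=\frac{c_*}{\ell\sqrt J},\quad\Gamma=\frac{24\sqrt J}{\zeta},\quad T_i=\Gamma r_i.$$

Let $D$ be block diagonal with blocks $T_iI$. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^n$, and $(\cdot)_+$ is the positive part of a number or a symmetric matrix.

**Algorithm 2.1 (Graded Gaussian polling).**

**Step 0 (initialization):** If $\operatorname{tr}D>R$, return $P(0)$. Otherwise replace $f(x)$ by $f(x)+(|x|-R)_+$, and set $m=0$ and $A=RI$.

**Step 1 (polling):** Using $\lceil H^C\rceil$ independent samples, form the empirical means $\hat g$ and $\hat M$ of
$$[f(P(m+AZ))-f(P(m))]\,Z\quad\text{and}\quad[f(P(m+AZ))-f(P(m))]\,(ZZ^T-I).$$

**Step 2 (stopping test):** Call level $i$ *free* if $T_i\|B_i\|_F\le3$, and *blocked* otherwise. Let $M^\circ$ be block diagonal, with blocks $M_i=T_iI$ at free levels and $M_i=T_iI+(\hat M_{ii}-T_iI)_+$ at blocked levels. If $|\hat g|^2+\|\hat M-M^\circ\|_F^2\le\gamma^2/4$, return $P(m)$.

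**Step 3 (update):** Take the pair formed by $-\hat g$ and the block lower triangular part of $M^\circ-\hat M$. Normalize it to a pair $(p,U)$ with $|p|^2+\|U\|_F^2=1$. With $\vartheta=c/H$, replace $(m,A)$ by $(m+\vartheta Ap,\ A(I+\vartheta U))$, and go to Step 1.

Gaussian updates of this kind are familiar from natural evolution strategies [13] and bandit convex optimization [6]. Here each level has its own target curvature $T_i$. This prevents the rounding error of a few coarse directions from being charged to all $n$ directions.

## 3. Analysis of the polling method

**Theorem 3.1.** *For any grading and any $f\in\mathcal F_R$, with probability at least $0.9$, Algorithm 2.1 stops within $H^C$ calls with error $O(\operatorname{tr}D)=O(J\ell\sum_ik_ir_i)$.*

Together with Lemmas 2.1 and 2.2, this proves Theorem 1.1(a).

*Proof:* If the algorithm stops in Step 0, its error is at most $R+\mu\le2\operatorname{tr}D$. Assume therefore that $\mu\le\operatorname{tr}D\le R$. Then $H\ge\max\{n,\Gamma\}$ and $nR\le H\gamma$.

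The modified $f$ is convex and 2-Lipschitz. It dominates the original function and still attains the value $f_*$ at $x_*$. Fix a subgradient $\sigma(y)$ at each $y\in\mathcal L$. At an iterate $(m,A)$, put

$$q(z)=f(P(m+Az))-f(m),\qquad s(z)=A^T\sigma(P(m+Az)),$$
$$g=\mathbb E[q(Z)Z],\qquad M=\mathbb E[q(Z)(ZZ^T-I)].$$

In this proof the constants $C$ do not depend on $c_*$.

*Part 1: termination.* Suppose for now that all estimates satisfy

$$|\hat g-g|^2+\|\hat M-M\|_F^2\le\gamma^2/64.\tag{3}$$

Consider the potential
$$\Phi(m,A)=\mathbb Ef(P(m+AZ))-\sum_iT_i\log\det(A_{ii}/R).$$
Initially $\Phi\le f_*+C\sqrt nR$. Because of the penalty added in Step 0,
$$\Phi\ge f_*-2R+c(|m|+\|A\|_F)-R\,(\log(\|A\|_F/R))_+.$$
Thus $\Phi\ge f_*-CR$, and as long as $\Phi$ has not increased,

$$|m|+\|A\|_F\le C\sqrt nR.\tag{4}$$

Differentiating the Gaussian density shows that the derivative of $\Phi$ along the update is $g\cdot p+\langle M-D,U\rangle$. The positive and negative parts of a symmetric matrix are orthogonal, so $\langle M^\circ-D,U\rangle=0$. When the stopping test fails, the derivative is therefore at most $-\gamma/\sqrt8+\gamma/8<-\gamma/5$.

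For steps of length at most $1/4$, the second derivative of the density, divided by the density, has $L^2$ norm $O(1)$, because $|p|,\|U\|_F\le1$. Hence the second derivative of $\Phi$ is $O(\|A\|_F+\mu+T_1)=O(H\gamma)$. Each update decreases $\Phi$ by at least $c\gamma/H$, so there are $O(H^2)$ iterations.

Under (4), the samples in Step 1 are unbiased and have second moment $O(n^3R^2)=O(H^3\gamma^2)$. Chebyshev's inequality and a union bound give (3) at all these iterations with probability at least $0.9$.

At a blocked level $U_{ii}\succeq0$, so $\|B_i\|_F$ does not increase. At a free level it increases by a factor of at most $4/3$. All levels are initially free. Consequently the final iterate, which we fix from now on, satisfies (4) and

$$|g|\le\gamma,\qquad\|M-M^\circ\|_F\le\gamma,\qquad M_i\succeq T_iI,\qquad T_i\|B_i\|_F\le4.\tag{5}$$

*Part 2: integration by parts along lattice vectors.* Define a linear map $S:\mathbb R^n\to\mathbb R\times\mathbb R^n$ by
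$$Sd=\big(\mathbb E[s\cdot d]-g\cdot d,\ \ \mathbb E[(s\cdot d)Z]-Md\big).$$
Without rounding, $S$ would vanish. We claim that

$$|Sd|\le C\sqrt\ell\;d^TMd+C\gamma/H\qquad(d\in\Lambda,\ |d|\le\zeta).\tag{6}$$

Let $a=|d|>0$ and $x=d/a$. Outside a null set, $P$ commutes with lattice translations, so $q(z\pm d)\ge q(z)\pm s(z)\cdot d$. Put
$$\Delta(z)=q(z+d)+q(z-d)-2q(z),$$
so that $0\le\Delta\le C\sqrt nR$.

Write $Z=Z'+\xi x$ with $Z'\perp x$, and let $\varphi$ be the standard normal density. Any expectation can be computed by summing over $\xi\in\xi_0+a\mathbb Z$ with weights $a\varphi(\xi)$, and then averaging over $Z'$ and a uniform $\xi_0\in[0,a)$.

On each such progression $q$ is a convex sequence. It therefore equals an affine function plus $\sum_b\Delta(b)q_b/a$. Here $b$ runs over the progression, $q_b(\xi)=(\xi-b)_+$ for $b\ge0$, and $q_b(\xi)=(b-\xi)_+$ for $b<0$. Moreover $s\cdot x$ is the same combination of derivatives, with a suitable subgradient $q_b'(b)$ at each kink.

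Let $\psi=\alpha+\tau\cdot Z$ with $\alpha^2+|\tau|^2=1$. On the progression put $\omega=\psi\varphi$ and $\alpha'=\alpha+\tau\cdot Z'$. Then $d^TMd$ and $(\alpha,\tau)\cdot Sd$ are, respectively, the averages of
$$a^2\sum_\xi a\varphi''q\qquad\text{and}\qquad a\sum_\xi a(\omega\,s\cdot x+\omega'q).$$

For a single hinge we have
$$\Big|\sum_\xi a\varphi''q_b-\varphi(b)\Big|\le Ca(1+|b|)\varphi(b),$$
$$\Big|\sum_\xi a(\omega q_b'+\omega'q_b)\Big|\le Ca(1+|\alpha'|+|b|)\varphi(b).$$
Indeed, by symmetry assume $b\ge0$. The sums over $\xi>b$ are Riemann sums for integrals equal to $\varphi(b)$ and $0$. Each error is at most $a$ times the variation of the integrand on $(b,\infty)$, and the term $\xi=b$ adds at most $a|\omega(b)|$ to the second sum. The variations are bounded using
$$\int_b^\infty(\xi-b)^j(1+\xi)^k\varphi(\xi)\,d\xi\le C(1+b)^{k-j-1}\varphi(b)\qquad(0\le j\le1,\ 0\le k\le3).$$

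For the affine part, both summands are polynomials times $\varphi$ with integral zero. By Poisson summation and (4), their average contribution is $O(nRe^{-1/a^2})=O(\gamma H^{-3})$. Summing over $b$ and averaging gives
$$|d^TMd-\mathbb E\Delta|\le Ca\,\mathbb E[\Delta(1+|\xi|)]+C\gamma H^{-3},$$
$$|(\alpha,\tau)\cdot Sd|\le C\,\mathbb E[\Delta(1+|\tau\cdot Z'|+|\xi|)]+C\gamma H^{-3}.$$

The event that $|\xi|$ or $|\tau\cdot Z'|$ exceeds $4\sqrt\ell$ has probability at most $4H^{-8}$. Both expectations on the right are therefore at most $C\sqrt\ell\,\mathbb E\Delta+C\gamma H^{-3}$. As $a\sqrt\ell\le c_*$, the first inequality gives $\mathbb E\Delta\le2d^TMd+C\gamma H^{-3}$. The second then gives (6).

*Part 3: arbitrary directions.* Put $\delta_i=\sum_{j\ge i}r_j^2\operatorname{tr}(B_j^TM_jB_j)$. We claim that

$$|Sx|\le C\sqrt\ell\,\big(\zeta|M_ix|+\delta_i|x|/\zeta\big)\qquad(x\in E_i).\tag{7}$$

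Take $|x|=1$, and set $K=32\delta_i+\zeta^2x^TM_ix$ and $Q=I/\zeta^2+M^\circ/K$. Note that $K\ge\zeta^2\Gamma\gamma\ge\gamma/H$. By (2) and (5), the squared covering radius of $\Lambda\cap W_i$ in the $Q$-norm is at most
$$16J/(\Gamma\zeta)^2+1/32<1/16.$$

For any $y\in W_i$ with $|y|_Q=1$, a point $d\in\Lambda\cap W_i$ nearest to $3y/4$ has $|d|_Q\le1$ and $y^TQd\ge1/2$. Hence the convex hull of the points of $\Lambda\cap W_i$ in the unit $Q$-ball contains the $Q$-ball of radius $1/2$ in $W_i$. In particular it contains $\zeta x/3$, since $|\zeta x|_Q^2\le2$.

Each of these lattice points satisfies $|d|\le\zeta$ and $d^TMd\le K+\gamma\zeta^2\le2K$. So $|Sd|\le C\sqrt\ell K$ by (6), and (7) follows by convexity.

If the levels $j,\dots,J$ are all free, then $\delta_j\le16JT_j/\Gamma^2\le\zeta^2T_j$. In that case (7) becomes

$$|Sx|\le C\sqrt\ell\,\zeta\,T_j|x|\qquad(x\in E_j).\tag{8}$$

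*Part 4: no level is blocked.* Suppose that $i$ is the largest blocked index. Let $F$ be the $i$-th block column of $A^{-1}$. Write $F=\sum_{j\ge i}F_j$, where $F_j$ has range in $E_j$; thus $F_i=B_i$. By the Cauchy–Schwarz inequality and (5),
$$\delta_i\|B_i\|_F\le r_i^2\|B_i\|_F^2\|M_iB_i\|_F+\zeta^2T_i\|B_i\|_F\le2\zeta^2\|M_iB_i\|_F.$$
Applying (7) and (8) column by column gives $\|SF_j\|_F\le C\sqrt\ell\,\zeta\|M_jF_j\|_F$ for every $j\ge i$. With $X=\|M^\circ F\|_F$, it follows that
$$\|SF\|_F\le C\sqrt{\ell J}\,\zeta X\le X/8.$$
Also $\|(M-M^\circ)F\|_F\le X/\Gamma\le X/8$.

Let $S'$ consist of the last $n$ rows of $S$. By definition,
$$(M+S')A^{-1}=\mathbb E[Z\,\sigma(P(m+AZ))^T].$$
Since $|\sigma|\le2$, Bessel's inequality bounds the Frobenius norm of this matrix by 2. Therefore $X\le2+X/4$, that is, $X\le8/3$. But $X\ge T_i\|B_i\|_F>3$, a contradiction.

Hence $M^\circ=D$, and (8) holds at every level. For small $c_*$ this implies

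$$|Su|\le\frac{|Du|}{32\sqrt\ell}\quad(u\in\mathbb R^n),\qquad\mathbb E[s\cdot Z]=\operatorname{tr}(M+S')\le2\operatorname{tr}D.\tag{9}$$

*Part 5: the error.* Let $u=A^{-1}(x_*-m)$. Apply the subgradient inequality at $P(m+AZ)$ to the points $m$ and $x_*$. It shows that
$$V_0=s\cdot Z-q+2\mu\qquad\text{and}\qquad V_1=V_0-(f(m)-f_*)-s\cdot u$$
are nonnegative. Both have $L^2$ norm $O(\sqrt nR)$ by (4). Jensen's inequality gives $\mathbb Eq\ge-2\mu$, so $\mathbb EV_0\le2\operatorname{tr}D+4\mu$.

Choose $\tau=Du/(4\sqrt\ell\,|Du|)$, or $\tau=0$ if $u=0$, and let $\psi=1+\tau\cdot Z$. By (5), (9) and $|Du|\ge\Gamma\gamma|u|$,
$$\mathbb E[\psi\,s\cdot u]\ge\tau^TDu-2\gamma|u|-2|Su|\ge0.$$
We have $\mathbb E\psi=1$, and $0\le\psi\le2$ outside an event of probability at most $2H^{-8}$. By Hölder's inequality, $\mathbb E[\psi V_1]\ge-C\gamma$ and $\mathbb E[\psi V_0]\le2\mathbb EV_0+C\gamma$. Consequently
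$$f(m)-f_*=\mathbb E[\psi(V_0-V_1-s\cdot u)]\le4\operatorname{tr}D+8\mu+C\gamma.$$
Projecting $m$ adds at most $2\mu$. ∎

## 4. Hard instances

As in [7, 10], we hide a random direction. The additional difficulty is that the observed values must agree exactly with a convex function.

**Lemma 4.1.** *Let $G\in\mathcal F_R$ be nonnegative. Let $f$ be a random member of $\mathcal F_R$ with $f_*=-\varepsilon$ and $\Pr[f(y)\ne G(y)]\le1/(2N+2)$ for every $y\in\mathcal L$. Then every method making at most $N$ calls has, for some realization of $f$, error at least $\varepsilon$ with probability at least $1/2$.*

*Proof:* Fix the random choices of the method and run it on $G$. With probability at least $1/2$, $f$ agrees with $G$ at the evaluated points and at the output. In that case the run on $f$ is identical, and its output has nonnegative value. Averaging gives the realization. ∎

For $\rho>0$, let $\Pi(x)$ be the projection of $x$ onto the ball $\mathcal B=\{|x|\le\rho\}$. Both constructions use the Huber function
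$$G_\rho(x)=\frac1\rho\max_{b\in\mathcal B}\big(b\cdot x-|b|^2/2\big).$$
The maximum is attained at $b=\Pi(x)$, and $\nabla G_\rho=\Pi/\rho$. We call a point $y$ *near* if $|y|\le\rho/2$, and *far* otherwise.

### Proof of Theorem 1.1(b)

Let $\mathcal V$ be the Voronoi cell of the origin, and let $w=\mathbb E\max_{v\in\mathcal V}Z\cdot v$. The Voronoi cell of any quotient $\mathcal L/K$ lies in $\mathcal V$ and has volume $\det(\mathcal L/K)$. Urysohn's inequality says that balls minimize mean width at given volume. It follows that $w\ge c_0\nu$ for an absolute constant $c_0\le1$.

Put $t^2=2\log(4N+4)$ and $\rho=c_0\nu/(4t)$. If $\mu>\rho/4$, take $f(x)=|x-x_0|$, where $x_0\in\mathcal V$ has norm $\mu$. Every output then has error at least $\mu$, which suffices. So assume $\mu\le\rho/4$.

Let $v\in\mathcal V$ maximize $Z\cdot v$. The maximum is a $\mu$-Lipschitz function of $Z$, and $w\ge16\mu$. By Gaussian concentration and Markov's inequality, the event
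$$Z\cdot v\ge2t\rho,\qquad|Z|\le3\sqrt n$$
has probability at least $1/2$. Condition on it. Call $y\in\mathcal L$ *typical* if $Z\cdot\Pi(y)\le t\rho$. Each $y$ fails to be typical with probability at most $2e^{-t^2/2}=1/(2N+2)$.

For far $y$, let $a_y$ be the tangent affine function of $G_\rho$ at $y$. For near $y$, put $b=y-v$ and
$$a_y(x)=\big(b\cdot x-|b|^2/2+|v|^2/2\big)/\rho.$$
In both cases $a_y$ is 1-Lipschitz and $a_y(y)=G_\rho(y)$.

Moreover $a_y\le G_\rho$ on $\mathcal L$. This is clear for far $y$. For near $y$ and any $y'\in\mathcal L$, strong concavity in the definition of $G_\rho$ gives
$$G_\rho(y')-a_y(y')\ge\big(|\Pi(y')-b|^2-|v|^2\big)/(2\rho).$$
If $y'\in\mathcal B$, the right side is nonnegative because $v\in\mathcal V$ and $y'-y\in\mathcal L$. Otherwise it is nonnegative because $|\Pi(y')-b|\ge\rho/4\ge|v|$.

Let $x_*=\rho Z/(16t)$. Then $|x_*|\le\sqrt n\,\nu/20\le R$ under either assumption on $R$. For typical near $y$,
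$$a_y(x_*)\le-\rho/16+\mu^2/(2\rho)\le-\rho/32.$$
For typical far $y$, we have $a_y(x_*)\le\rho/16-\rho/8$. Hence
$$f=\max\Big\{-\rho/32,\ \sup_{y\text{ typical}}a_y\Big\}$$
belongs to $\mathcal F_R$, has minimum $-\rho/32$, and equals $G_\rho$ at all typical points. Lemma 4.1 completes the proof. ∎

### Proof of Theorem 1.2

We build a set whose points stay away from the cell boundaries of nets at all scales simultaneously. The resulting gaps allow a much larger tilt of the supporting planes.

Put $t^2=2\log(8N(N+1))$, and let $J$ be the largest integer with
$$2^J\le\frac{n}{288\,t^2\log_2n}.$$
If $J<1$, the asserted bound is at most $\mu/2$ for small $c$. It is then enough to take a maximal $\mu$-separated set containing $0$, and $f(x)=|x-x_0|$ with $|x_0|=\mu/2$. So assume $J\ge1$, which gives $n\ge576t^2$. Set
$$b_0=\frac{\mu}{4\log_2n},\qquad b_j=2^jb_0,\qquad\rho=b_J.$$

*The set.* For $0\le j<J$, let $\mathcal N_j$ be a maximal $b_j$-separated subset of $\mathcal B$ containing $0$. Let $p_j(y)$ be a point of $\mathcal N_j$ nearest to $y$, and put $p_J(y)=0$. Thus $|y-p_j(y)|\le b_j$ on $\mathcal B$. Call $y\in\mathcal B$ *deep* if

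$$|y-p|^2-|y-p_j(y)|^2\ge b_0b_j/3\qquad\text{for all }j<J\text{ and }p\in\mathcal N_j\setminus\{p_j(y)\}.\tag{10}$$

Every $x\in\mathcal B$ is within $Jb_0$ of a deep point. To see this, minimize
$$|y-x|^2+\sum_{j<J}2^{-j}|y-p_j|^2$$
jointly over $y\in\mathbb R^n$ and $p_j\in\mathcal N_j$. At a minimizer, $y$ is the weighted mean of $x$ and the $p_j$, so $y\in\mathcal B$. Each $p_j$ is nearest to $y$ in $\mathcal N_j$, and therefore $|y-x|\le\sum_j2^{-j}b_j=Jb_0$.

Let $\Omega<3$ be the total weight. Replacing $p_j$ by $p$ and recomputing the mean changes the objective by
$$2^{-j}\big(|y-p|^2-|y-p_j|^2\big)-4^{-j}|p-p_j|^2/\Omega.$$
This change is nonnegative, which gives (10).

Let $\mathcal L$ be a maximal $3b_0$-separated subset of the union of the deep points and $\mathbb R^n\setminus\mathcal B$. Its covering radius is at most $(J+3)b_0\le\mu$. Distinct points of $\mathcal L\cap\mathcal B$ have distinct images under $p_0$.

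*The reference function.* Define
$$G(x)=\frac12G_\rho(x)+\frac1{2J\rho}\sum_{j<J}\max_{p\in\mathcal N_j}\big(p\cdot x-|p|^2/2\big).$$
It is convex, 1-Lipschitz and nonnegative, with $G(0)=0$. At $y$ it has the subgradient
$$s_y=\frac1{2\rho}\Big(\Pi(y)+\frac1J\sum_{j<J}p_j(y)\Big),\qquad\text{with}\quad G(y)-s_y\cdot y\le-\frac{|\Pi(y)|^2}{4\rho}.\tag{11}$$
The gap $\beta(y,y')=G(y')-G(y)-s_y\cdot(y'-y)$ is a sum of nonnegative contributions, one from each term of $G$.

*The hidden function.* Condition $Z$ on $n/2\le|Z|^2\le4n$, an event of probability at least $1/2$. Call $y\in\mathcal L$ *typical* if
$$|Z\cdot s_y|\le t,\qquad|Z\cdot y|\le t|y|,$$
and, when $y\in\mathcal B$, also $|Z\cdot(y-p_j(y))|\le tb_j$ for all $j<J$. For $y\in\mathcal B$ the last inequality then holds for $j=J$ too. Each $y$ fails to be typical with probability at most $4(J+2)e^{-t^2/2}\le1/(2N+2)$.

Put $\kappa=6t/n$. Let $a_y$ be the affine function with $a_y(y)=G(y)$ whose slope is $s_y-\kappa Z$ for near $y$, and $s_y$ for far $y$. All slopes have norm at most 2.

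We claim that $a_y(y')\le G(y')$ for distinct typical $y,y'$. Only near $y$ need be considered, and for these it suffices to show $\beta(y,y')\ge\kappa|Z\cdot(y'-y)|$.

If $y'\in\mathcal B$, let $j$ be the first index with $p_j(y)=p_j(y')$. Then $1\le j\le J$ and $|Z\cdot(y'-y)|\le2tb_j$. Using the term of $G$ with index $j-1$, and (10) at $y'$,
$$\beta(y,y')\ge\frac1{2J\rho}\cdot\frac{b_0b_{j-1}}6=\frac{b_j}{24J2^J}\ge\frac{12t^2b_j}n=2\kappa tb_j.$$

If $y'\notin\mathcal B$, the Huber term alone gives
$$\beta(y,y')\ge\frac12\Big(1-\frac{|y|}\rho\Big)\Big(|y'|-\frac{\rho+|y|}2\Big)\ge\frac{|y'|}{16},$$
whereas $\kappa|Z\cdot(y'-y)|\le9t^2|y'|/n\le|y'|/16$. This proves the claim.

Finally let $x_*=\rho Z/(32t)$, so that $|x_*|\le n^{3/2}\mu$. By (11), typical far points satisfy $a_y(x_*)\le-\rho/16+\rho/32$. Typical near points satisfy
$$a_y(x_*)\le\frac{\rho}{32t}\big(t-\kappa|Z|^2\big)+\kappa Z\cdot y\le-\frac\rho{16}+\frac{3t^2\rho}n\le-\frac\rho{32}.$$
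Thus $f=\frac12\max\{-\rho/32,\ \sup_{y\text{ typical}}a_y\}$ belongs to $\mathcal F_R$ and equals $G/2$ at all typical points. Lemma 4.1 gives error at least
$$\rho/64\ge c\,n\mu/\big((\log n)^2\log N\big).\qquad∎$$

## 5. Discussion and open issues

For convex objectives, the two theorems answer the questions from [12] recalled in Section 1. If $\mathcal L$ is only assumed discrete with finite covering radius, then even complete knowledge of it gains at most logarithmic factors, in the worst case, over treating rounding as noise. If $\mathcal L$ is a lattice, alignment takes $2n+6$ calls, and the guarantee improves by a factor of at least about $\sqrt n$.

The parameter $\nu$ resembles the Kannan–Lovász expression $\max\sqrt k\,\det(\mathcal L/K)^{1/k}$, which equals $\mu$ up to logarithmic factors [4, 8]. The extra $\sqrt k$ measures the difference between the existence of a good lattice point and finding one from polynomially many values.

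Earlier work on convex functions evaluated only at integer points [5, 11] seeks exact minimizers, at a cost that is not polynomial in the dimension. Shu and Zhu [9] align finite differences with a known coordinatewise quantizer and prove stationarity bounds for smooth functions. Theorem 1.1 requires neither smoothness nor a product structure.

Several questions remain.

- Our number of calls is polynomial in $R/\nu$, whereas the dependence on the accuracy in [2] is logarithmic. Can an error near $\nu$ be reached with a number of calls polynomial in $n$ and $\log(R/\nu)$?
- Lemma 2.2 uses no calls, but we have no polynomial-time construction of the grading. Can access to $P$ provide one?
- Which parameter replaces $\nu$ for an individual set that is not a lattice?
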